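# Without a Parametric Model, Contrastive Pairs Recover the Amount of Aleatoric Uncertainty but Not Its Skewness

Claude

*Autonomous unpublished manuscript*

## Abstract

The MCInfoNCE loss recovers the latent posteriors of ambiguous inputs when both the true and the predicted posteriors are von Mises–Fisher (vMF) distributions (Kirchhof et al., 2023). We ask how much of this uncertainty comes from the data and how much from the vMF assumption. To answer this, we allow arbitrary distributions on both sides. Exact recovery then fails, even if the truth is vMF. Nevertheless, if the true posteriors have width $\sigma$, every minimizer recovers their means (up to one rotation), their total variances, and all moments of their pairwise cosine similarities, with an error smaller than every power of $\sigma$. The shape of the posteriors obeys a parity law. To leading order, every even cumulant is identified, including the full covariance, while odd cumulants are identified only up to a Killing tensor of the sphere. The familiar rotation ambiguity is the first member of this hierarchy. All bounds have versions for approximate minimizers.

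## 1. Introduction

Contrastive learning inverts an injective generative process up to a rotation (Zimmermann et al., 2021). If inputs are blurred or occluded, there is no inverse, and the target becomes the posterior $P(z|x)$. Kirchhof et al. (2023) showed that MCInfoNCE recovers this posterior, including its concentration, provided that it is a vMF and that the encoder can only output vMFs.

*Is the recovered uncertainty contained in the contrastive pairs, or is it supplied by the parametric family?* There is reason to suspect the family. The loss matches the inner products of the posteriors in an infinite-dimensional Hilbert space. Every orthogonal map of that space preserves them, including maps that mix a posterior's mean with its higher moments. Nor is it enough to locate each posterior to within its width $\sigma$, because the variance is only of size $\sigma^2$.

We show that the amount of uncertainty is in the data, and we determine which part of its shape is missing. For every minimizer, with the dimension and temperature fixed:

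| Quantity | Size | Error, up to one rotation |
|---|---|---|
| Mean vector | $1$ | $O(\sigma^N)$ for every $N$ |
| Total variance | $\sigma^2$ | $O(\sigma^N)$ for every $N$ |
| Any moment of the cosine similarity of two inputs | $\le 1$ | $O(\sigma^N)$ for every $N$ |
| Cumulant tensor of even order $n$ | $O(\sigma^n)$ | $O(\sigma^{n+1})$ |
| Cumulant tensor of odd order $n\ge3$ | $O(\sigma^n)$ | a Killing tensor $+\,O(\sigma^{n+1})$ |

Our contributions are **(1)** an identifiability bound for arbitrary posteriors and arbitrary encoders, **(2)** the parity law for cumulants, and **(3)** exact minimizers showing that neither the Killing tensors nor the remainder can be removed.

## 2. Related Works

**Contrastive Identifiability.** The analysis of Zimmermann et al. (2021) has been extended to anisotropic positives (Rusak et al., 2025) and positives with restricted support (Zaliaduonis et al., 2026). These works assume an injective generator. Closest to ours is Kirchhof et al. (2023). We keep their sampling model and loss. We drop their vMF assumptions on the truth and on the encoder, and their assumption that the encoder's marginal is uniform.

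**Noisy Views.** Gresele et al. (2019) recover sources from two views as the noise in one view vanishes. Here the noise itself is the target. Three views identify finite mixtures (Allman et al., 2009) and exponential-family recognition models (Sahani, 2026), whereas we have two views and no parametric family. Small-noise expansions are classical for measurement error (Chesher, 1991). Cui & Xu (2026) obtain a superpolynomial identifiability rate in a different latent variable model with many observed variables.

**Second-Order Ambiguities.** The group that rotates each spherical harmonic degree separately is known from Kam's (1980) work on electron microscopy. Our skewness example adapts the reflection ambiguity of autocorrelations (Patterson, 1944). Moving a differential operator between the arguments of a kernel is the theme of the bispectral problem (Duistermaat & Grünbaum, 1986). Our proof also borrows the order-by-order correction of normal form theory and the cross ratio of a positive kernel (Birkhoff, 1957).

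## 3. Generative Processes with Arbitrary Posteriors

Let $\mathcal Z=\mathcal S^{D-1}$ with $D\ge2$, and let $u$ be its uniform distribution. Fix the known positive-pair concentration $\tau=\kappa_{\rm pos}>0$ and put
$$k(z,w)=\frac{e^{\tau z^\top w}}{\int e^{\tau z^\top v}\,du(v)}.$$
A reference latent is drawn from $u$, its positive from $k(z,\cdot)\,u$, and negatives from $u$. Each latent independently generates an input in a standard Borel space $\mathcal X$, through an arbitrary Markov kernel $P(x|z)$.

We write $P_x$ for the posterior of $x$. For a distribution $q$, we write $q(f)=\int f\,dq$ and $m(q)=\int v\,dq(v)$. Unless stated otherwise, $(z,x)$ and $(w,y)$ are *independent* draws of a uniform latent and its input.

We measure ambiguity by
$$\omega_N=\mathbb E\int|v-z|^N\,dP_x(v),$$
the $N$-th moment of the distance between two draws from the same posterior. "Width $\sigma$" means $\omega_N=O(\sigma^N)$ for every $N$. For example, vMF posteriors with $\kappa(x)\ge\sigma^{-2}$ have width $\sigma$. In general, posteriors may be anisotropic, multi-modal or singular, and need not depend continuously on $x$.

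## 4. Probabilistic Contrastive Learning with Arbitrary Encoders

### 4.1 MCInfoNCE and Its Symmetries

An encoder is any Markov kernel $x\mapsto Q_x$ into $\mathcal Z$. MCInfoNCE is the expectation, over contrastive examples $(x,x^+,x^-_1,\dots,x^-_M)$, of
$$-\log\ \mathbb E\ \frac{M\,e^{\tau v^\top v^+}}{e^{\tau v^\top v^+}+\sum_{i=1}^M e^{\tau v^\top v_i^-}},\qquad v\sim Q_x,\quad v^+\sim Q_{x^+},\quad v_i^-\sim Q_{x_i^-}.$$
We denote its limit as $M\to\infty$ by $\mathcal L(Q)$.

Let $\mathcal Y_\ell$ be the space of spherical harmonics of degree $\ell$, with $L^2(u)$-orthonormal basis $(Y_{\ell i})_i$. Then
$$k(z,w)=\sum_{\ell,i}a_\ell Y_{\ell i}(z)Y_{\ell i}(w),\qquad a_\ell=a_\ell(\tau)=\frac{I_{\ell+D/2-1}(\tau)}{I_{D/2-1}(\tau)}>0,$$
and $a_\ell$ decays faster than any power of $\ell$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. Its dual $\mathcal H^*$ contains all probability distributions and has the inner product
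$$\langle q,q'\rangle=\sum_{\ell,i}a_\ell\,q(Y_{\ell i})\,q'(Y_{\ell i}).$$
For distributions this equals $\iint k\,dq\,dq'$, the *expected positivity* of Kirchhof et al. up to normalization. The associated distance $\|q-q'\|$ is the maximum mean discrepancy.

Let $\mathcal G$ be the group of operators that fix constants and act orthogonally on each $\mathcal Y_\ell$. It acts isometrically on $\mathcal H^*$ by $(qU)(f)=q(Uf)$. It contains the rotations of $\mathcal Z$, by which we mean all of $O(D)$.

The group $\mathcal G$ preserves much more than expected positivity. Put
$$S_\phi(q,q')=\iint\phi(v^\top v')\,dq(v)\,dq'(v').$$
For a polynomial $\phi$, this is a finite sum $\sum_\ell\phi_\ell\sum_i q(Y_{\ell i})q'(Y_{\ell i})$. It therefore extends to a bounded, $\mathcal G$-invariant bilinear form on $\mathcal H^*$. So $\mathcal G$ preserves the entire law of the cosine similarity.

### 4.2 Identifiability to All Orders

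The argument has four parts. The loss controls the density of positive pairs (Proposition 4.1), which forces the encoder close to the true latents (Proposition 4.2). The local changes that the loss cannot see to first order all generate elements of $\mathcal G$ (Proposition 4.3). Removing them repeatedly gains one order of accuracy at a time (Proposition 4.4). All proofs are in Appendix A.

Let $\bar Q=\mathbb E\,Q_x$ and $b(v)=\int k(v,v')\,d\bar Q(v')$, and define
$$h_Q(x,y)=\iint\frac{k(v,v')}{b(v)}\,dQ_x(v)\,dQ_y(v').$$
In particular, $h_P(x,y)=\langle P_x,P_y\rangle$.

**Proposition 4.1 (The loss compares pair densities).** *The true posteriors minimize $\mathcal L$, and*
$$\mathbb E\,|h_Q(x,y)-h_P(x,y)|\le\varepsilon:=\sqrt{2\,(\mathcal L(Q)-\mathcal L(P))}.$$

Next we measure how far the encoder's samples lie from the true latent:
$$\rho=\min_{R\in O(D)}\mathbb E\int|v-Rz|\,dQ_x(v).$$

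**Proposition 4.2 (Near-minimizers localize).** *Fix $D$ and $\tau$. Along any sequence of generative processes and encoders with $\omega_1+\varepsilon\to0$, we have $\rho\to0$.*

A small local change of a concentrated posterior acts on test functions like a differential operator $A$. To first order, it changes expected positivity by $A_zk+A_wk$. For a skew-symmetric matrix $\Omega$, let $L_\Omega f(z)=\frac{d}{dt}f(e^{t\Omega}z)|_{t=0}$. Let $\mathfrak g_r$ be the finite-dimensional span of all $L_\Omega^n$ with $n\le r$ odd.

**Proposition 4.3 (Invisible directions are odd powers of rotations).** *A real differential operator $A$ on $\mathcal Z$, with smooth coefficients and order at most $r$, satisfies $A_zk(z,w)+A_wk(z,w)=0$ if and only if $A\in\mathfrak g_r$. Such an $A$ acts skew-symmetrically on each $\mathcal Y_\ell$, so $e^A\in\mathcal G$.*

The encoder could also make non-local changes, by placing a little mass far from the true latent. A trace identity and the nonnegativity of $Q_x$ exclude this at every order, which gives the key step.

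**Proposition 4.4 (Every order can be corrected).** *For each $N$ there is $C=C(N,D,\tau)$ with the following property. If $\rho\le\eta\le1$ and $\omega_N+\varepsilon\le\eta^N$, then $\mathbb E\|Q_x-P_xU\|\le C\eta^N$ for some $U\in\mathcal G$.*

This estimate in turn controls $\rho$, and we obtain our main result.

**Theorem 4.5 ($\mathcal L$ identifies arbitrary posteriors up to $\mathcal G$, to all orders).** *For every integer $N\ge1$ there is $C=C(N,D,\tau)$ such that, for every generative process and every encoder, some $U\in\mathcal G$ satisfies*
$$\mathbb E\,\|Q_x-P_xU\|\le C\,(\omega_N+\varepsilon).$$

## 5. Consequences and Limits

### 5.1 The Amount of Uncertainty Is Recovered

From now on, $R\in O(D)$ is a minimizer of $\mathbb E|m(Q_x)-R\,m(P_x)|$.

**Corollary 5.1 (Means and similarity laws).** *For every $N$ and every smooth $\phi$ on $[-1,1]$,*
$$\mathbb E\,|m(Q_x)-R\,m(P_x)|+\mathbb E\,|S_\phi(Q_x,Q_y)-S_\phi(P_x,P_y)|\le C(\omega_N+\varepsilon),$$
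*where $C=C(N,D,\tau,\phi)$. The same bound holds with $y=x$.*

The mean vector determines the total variance $1-|m(q)|^2$. It also determines both parameters of the maximum-likelihood vMF fit to $q$. So the two quantities identified by Kirchhof et al. remain recoverable without any vMF assumption. Taking $\phi(t)=e^{\tau't}$ shows that training at one temperature also determines the expected positivities at every other, to all orders.

Real datasets contain highly ambiguous inputs, which make $\omega_N$ large. For exact minimizers with a uniform marginal, only part of the data needs to be clear.

**Corollary 5.2 (A clear subset calibrates all inputs).** *Let $Q$ minimize $\mathcal L$, with $\bar Q=u$. Let $\mathcal X_0\subseteq\mathcal X$ have positive probability, and suppose that $z$ is uniform given $x\in\mathcal X_0$. Let $\omega_N^0$ be $\omega_N$ conditioned on $\mathcal X_0$. Then for each $N$ there is $U\in\mathcal G$ such that*
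$$|Q_y(f)-P_y(Uf)|\le C(N,D,\tau,f)\,\omega_N^0$$
*for every polynomial $f$ and almost every $y\in\mathcal X$.*

The means and similarity moments of arbitrarily ambiguous inputs are thus recovered at the precision of the clear subset, however rare that subset is.

### 5.2 The Shape of Uncertainty Obeys a Parity Law

Let $c_n(q)[w]$ be the $n$-th cumulant of $w^\top v$ under $v\sim q$. A *Killing tensor of rank $n$* on the sphere is a linear combination of the functions $T(z,w)=(w^\top\Omega z)^n$ with $\Omega$ skew-symmetric. Rank one gives the infinitesimal rotations.

**Theorem 5.3 (Parity law).** *Let $n\ge2$, let $N>n$ be even, and put $\sigma=(\omega_N+\varepsilon)^{1/N}$. Then*
$$\mathbb E\,\big|c_n(Q_x)[Rw]-c_n(P_x)[w]-T(z,w)\big|\le C(N,D,\tau)\,\sigma^{n+1},$$
*where $T=0$ if $n$ is even, and $T$ is some Killing tensor of rank $n$ if $n$ is odd.*

The average over $w$ is a norm on symmetric tensors, so $n=2$ controls the whole covariance matrix. For odd $n$, one element of a finite-dimensional space describes the leading error across all inputs.

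A Gaussian is determined by its mean and even cumulants. An unconstrained encoder therefore cannot invent skewness when the truth is nearly Gaussian.

**Corollary 5.4 (Nearly Gaussian posteriors are recovered in full).** *Consider processes and encoders with $\omega_N+\varepsilon=O(\sigma^N)$ for every $N$ as $\sigma\to0$, rotated so that $R=I$. Let $\tilde P_x,\tilde Q_x$ be the images of $P_x,Q_x$ under $v\mapsto(v-m(P_x))/\sigma$. Suppose that the Wasserstein distance $W_2$ from $\tilde P_x$ to the set of possibly degenerate Gaussians tends to zero in probability. Then $W_2(\tilde P_x,\tilde Q_x)\to0$ in probability.*

This covers vMF posteriors with $\kappa(x)\asymp\sigma^{-2}$, as well as their anisotropic analogues.

### 5.3 What Pairs Cannot Reveal

**Proposition 5.5 (Skewness can be reversed).** *Let $x$ be uniform on $\mathcal Z$, let $v\sim{\rm vMF}(x,\sigma^{-2})$, and let $\xi$ be an independent bounded real random variable. For skew-symmetric $\Omega$, let $P_x$ and $Q_x$ be the laws of $e^{\sigma\xi\Omega}v$ and $e^{-\sigma\xi\Omega}v$ given $x$. These are the posteriors of two generative processes with identical contrastive data at every temperature. For odd $n\ge3$,*
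$$c_n(Q_x)[Rw]-c_n(P_x)[w]=-2c_n(\xi)\,\sigma^n(w^\top\Omega x)^n+O(\sigma^{n+1}).$$

A Bernoulli variable with small success probability has $c_n(\xi)\neq0$. Hence the Killing tensors in Theorem 5.3 cannot be replaced by any smaller linear space. Since the data are identical, no other loss on these data can remove the ambiguity.

**Proposition 5.6 (The remainder is not zero).** *Let $x$ be uniform on $\mathcal Z$ and $P_x={\rm vMF}(x,\kappa)$ with $\kappa\ge1$. There is a minimizer $Q$ with smooth positive densities and $\bar Q=u$ such that*
$$\mathbb E\,\big|\,|m(Q_x)|-|m(P_x)|\,\big|\ge c(D,\tau)\,e^{-2\kappa}>0.$$

For this vMF truth, the vMF restriction on the encoder is therefore what makes recovery exact. But the error in the mean vector that it prevents is smaller than every power of $1/\kappa$.

## 6. Discussion

**Multi-modal Posteriors.** Kirchhof et al. propose extending their theorem to mixtures. For a two-valued $\xi$, both families in Proposition 5.5 are mixtures of two vMFs. Recovery up to a rotation thus needs further conditions already for two components. Theorems 4.5 and 5.3 describe what holds without them.

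**Scope of the Bounds.** We study the population loss with infinitely many negatives, an exact inner expectation, and known $D$ and $\tau$. Our constants come partly from compactness and are not explicit. The results give rates as the ambiguity decreases, but no numerical guarantee at a given noise level. The true worst-case rate for vMF data, between $e^{-2\kappa}$ and all powers of $1/\kappa$, remains open.

## 7. Conclusion

Contrastive pairs determine the amount of aleatoric uncertainty to all orders in the noise, with no parametric model. They also determine all even cumulants to leading order. What they leave open at each odd order is a Killing tensor, of which the rotation ambiguity is the simplest case. This supports reading a learned covariance as a property of the data, while a learned skewness needs additional assumptions.

## A. Proofs

Constants $C$ may change from line to line, but never depend on the generative process or the encoder. We write $Kq(w)=q(k(\cdot,w))=\langle q,\delta_w\rangle$, so that $K:\mathcal H^*\to\mathcal H$ is an isometry. For a function $\psi$, $K\psi$ means $K(\psi u)$. The tangential projection at $z$ is $\pi_zw=w-(z^\top w)z$.

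The Sobolev norms $\|f\|_{H^s}^2=\sum_\ell(1+\ell)^{2s}\|f_\ell\|_{L^2}^2$ are $\mathcal G$-invariant. Since $\|f\|_{\mathcal H}^2=\sum_\ell\|f_\ell\|_{L^2}^2/a_\ell$, the space $\mathcal H$ embeds continuously into every $H^s$ and every $C^r$.

### A.1 Two Lemmas on Antisymmetric Functions

We use the following theorem (Sumitomo & Tandai, 1983; Takeuchi, 1983), which is immediate for $D=2$. Let $T_z$ be a smooth field of homogeneous polynomials of degree $n$ on the tangent spaces of the sphere. If $T_\gamma(\gamma')$ is constant along every geodesic $\gamma$, then $T_z(\pi_zw)$ is a linear combination of products of $n$ functions $w^\top\Omega z$. By polarization, it is then a Killing tensor in the sense of Section 5.2.

**Lemma A.1.** *Let $T_z$ be a smooth field of homogeneous polynomials of degree $n$ on the tangent spaces. Suppose that $F(z,w)=-F(w,z)$, and that $F(z,w)-T_z(\pi_zw)$ is a polynomial of degree less than $n$ in $w$. Then $T=0$ if $n$ is even, and $T$ is a Killing tensor if $n$ is odd.*

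**Proof.** The case $n=0$ is immediate. Otherwise, take a unit-speed great circle $\gamma$ and put $c(\alpha)=T_{\gamma(\alpha)}(\gamma'(\alpha))$. Then $F(\gamma(\alpha),\gamma(\beta))$ equals $c(\alpha)\sin^n(\beta-\alpha)$ plus a trigonometric polynomial of degree less than $n$ in $\beta$. Its coefficients at $e^{\pm in\beta}$ are
$$(\pm2i)^{-n}c(\alpha)e^{\mp in\alpha}.$$
By antisymmetry, both have degree at most $n$ in $\alpha$. The frequencies of $c$ therefore lie in $[0,2n]\cap[-2n,0]$. So $c$ is constant, and $T$ is Killing.

Antisymmetry also makes the coefficients of $e^{in(\beta-\alpha)}$ and $e^{in(\alpha-\beta)}$ sum to zero. This gives $(1+(-1)^n)c=0$. ∎

**Lemma A.2.** *Let $V$ be the space of polynomials of degree at most $n$ on $\mathcal Z$, and let $V_z\subseteq V$ be a rotation-equivariant family of subspaces. Let $F_{z,x}\in V_z$ be integrable, with $\mathbb E|F_{z,x}(w)+F_{w,y}(z)|\le\theta$. Then there is an antisymmetric $G\in V\otimes V$ such that $G(z,\cdot)\in V_z$ for all $z$ and*
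$$\mathbb E|F_{z,x}(w)-G(z,w)|\le C\theta.$$

**Proof.** Put $\bar F_w=\mathbb E[F_{w,y}\mid w]$. Jensen's inequality gives $\mathbb E|F_{z,x}(w)+\bar F_w(z)|\le\theta$.

Apply the orthogonal projection onto $V$ in the variable $w$. It is bounded on $L^1(u)$ and fixes $F_{z,x}$. It sends $-\bar F_w(z)$, which is already polynomial in $z$, to some $G_1\in V\otimes V$. Hence $\mathbb E|F_{z,x}(w)-G_1(z,w)|\le C\theta$, and consequently
$$\mathbb E|G_1(z,w)+G_1(w,z)|+\mathbb E\,{\rm dist}_{L^1}(G_1(z,\cdot),V_z)\le C\theta.$$
The left side is a fixed seminorm on the finite-dimensional space $V\otimes V$. So $G_1$ is within $C\theta$ of an element $G$ of its kernel. By continuity, $G$ has the required properties at every point. ∎

### A.2 Proof of Proposition 4.1

The fraction in the loss is bounded above and away from zero, uniformly in $M$. The $v_i^-$ are i.i.d. from $\bar Q$, so the fraction converges in $L^1$ to $k(v,v^+)/b(v)$. Thus $\mathcal L(Q)=-\mathbb E\log h_Q(x,x^+)$.

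By Bayes' rule, positive pairs have density $h_P$ with respect to independent pairs. Since $\mathbb E_yh_Q(x,y)=1$, the function $h_Q$ is also a probability density. Therefore $\mathcal L(Q)-\mathcal L(P)={\rm KL}(h_P\|h_Q)$, and Pinsker's inequality gives the bound. ∎

### A.3 Proof of Proposition 4.2

The pairs $(z,Q_x)$ take values in a compact metric space, where distributions carry the weak topology. From any subsequence, extract a further one along which their laws converge to some $\Lambda$. The functions $b$ then converge uniformly to a positive limit, again denoted by $b$. Put
$$H(q,q')=\iint \frac{k(v,v')}{b(v)}\,dq(v)\,dq'(v').$$
We have $\mathbb E|h_Q(x,y)-k(z,w)|\le\varepsilon+C\omega_1\to0$. By continuity, $H(q,q')=k(z,w)$ for *all* $(z,q)$ and $(w,q')$ in the support of $\Lambda$. Hence
$$\frac{H(q,q)H(q',q')}{H(q,q')H(q',q)}=e^{\tau|z-w|^2}.\tag{1}$$

Write the numerator and denominator as integrals over independent $v_1,v_2\sim q$ and $v_3,v_4\sim q'$, with the common weight $1/(b(v_1)b(v_3))$. The ratio of the integrands is
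$$e^{\tau(v_1-v_3)^\top(v_2-v_4)}\le e^{4\tau},$$
with equality only if $v_1=v_2=-v_3=-v_4$.

The support of $\Lambda$ projects onto $\mathcal Z$, so for any $(z,q)$ in it we may take $w=-z$. Then (1) forces $v_1=v_2$ almost surely, so $q$ is a point mass $\delta_\zeta$.

Now (1) says that the correspondence between $z$ and $\zeta$ preserves inner products. Comparing with an orthonormal basis gives $\zeta=Rz$ for one $R\in O(D)$. Thus $\rho\to0$ along the extracted subsequence, and hence along the whole sequence. ∎

### A.4 Proof of Proposition 4.3

Rotation invariance gives $(L_\Omega)_zk=-(L_\Omega)_wk$, so odd powers of $L_\Omega$ satisfy the equation. They are skew-symmetric on each $\mathcal Y_\ell$ because $L_\Omega$ is.

Conversely, let $A$ satisfy the equation, with order $n$ and principal symbol $T$. The gradient of $z\mapsto z^\top w$ on the sphere is $\pi_zw$, and all its derivatives are linear in $w$. Hence
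$$A_zk(z,w)/k(z,w)=\tau^nT_z(\pi_zw)+(\text{a polynomial of degree}<n\text{ in }w).$$
This function is antisymmetric. By Lemma A.1, either $T=0$, or $n$ is odd and $T$ is the symbol of a linear combination of operators $L_\Omega^n$. Subtract that combination and induct on the order. ∎

### A.5 Proof of Proposition 4.4

Rotate the encoder so that $\rho$ is attained at the identity. We have $\omega_1\le\eta$, and every Lipschitz function $f$ satisfies
$$\mathbb E|Q_x(f)-f(z)|\le\eta\,{\rm Lip}(f).\tag{2}$$
Equip each $\mathfrak g_r$ with the norm $|A|=\mathbb E\|\delta_zA\|$, where $\delta_zA$ is the functional $f\mapsto Af(z)$. We prove the following for $j=1,\dots,N$.

> There is a product $U$ of $j-1$ factors $e^A$, with $A\in\mathfrak g_{r_j}$ and $|A|\le C\eta$, such that $\mathbb E\|Q_x-P_xU\|\le C\eta^j$. The order $r_j$ depends only on $j$ and $N$.

For $j=1$, take $U=I$ and use $\|\delta_v-\delta_z\|\le C|v-z|$. Now assume the claim for some $j<N$, and put
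$$p_x=P_xU,\qquad\Delta_x=Q_x-p_x,\qquad\theta=\eta^{j+1}.$$
Note that $\mathbb E\,p_x=u$, and that $\omega_N$, $\varepsilon$, $\eta^N$ and $\eta^{2j}$ are all at most $\theta$.

**Step 1: $U$ is nearly a differential operator.** Replace every factor $e^A$ by its Taylor polynomial of degree $N-1$, and call the product $B$. It has order at most $N^2r_j$ and lies in a bounded subset of a fixed finite-dimensional space of differential operators.

Each $e^{tA}$ preserves all Sobolev norms. Taylor's formula with integral remainder and a telescoping sum therefore give, for a fixed large $s$,
$$\|Uf-f\|_\infty\le C\eta\|f\|_{H^s},\qquad\|Uf-Bf\|_\infty\le C\eta^N\|f\|_{H^s}.$$
The first bound implies
$$|(p_x-\delta_z)(f)|\le C\big(\eta+P_x(|\cdot-z|)\big)\|f\|_{H^s}.\tag{3}$$

Fix an even $n\ge N^2r_j+N$. Call $f$ *flat at $z$* if its derivatives of orders $0,\dots,n-1$ vanish at $z$. Then $Bf$ vanishes to order $N$ at $z$, so the second bound implies
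$$|p_x(f)|\le C\big(\eta^N+P_x(|\cdot-z|^N)\big)\|f\|_{\mathcal H}\quad\text{for $f\in\mathcal H$ flat at $z$.}\tag{4}$$

**Step 2: The normalizer is negligible.** Put $\psi=b-1=K(\mathbb E\Delta_x)$. Then $u(\psi)=0$ and $\|\psi\|_{C^1}\le C\eta^j$. Also $b\ge\min k>0$. Since $1/b=1-\psi/b$,
$$\mathbb E_xh_Q(x,y)-1=Q_y(g),\qquad g=\psi-\int k(v,\cdot)\frac{\psi(v)}{b(v)}\,d\bar Q(v).$$
As $\mathbb E_xh_P(x,y)=1$, Proposition 4.1 gives $\mathbb E|Q_y(g)|\le\theta$.

Replacing $\psi/b$ by $\psi$ changes $g$ uniformly by $O(\eta^{2j})$. Replacing $\bar Q$ by $u$ then changes it by $O(\theta)$, by (2). So $\|g-(\psi-K\psi)\|_\infty\le C\theta$. Applying (2) to $\psi-K\psi$ gives $\|\psi-K\psi\|_{L^1}\le C\theta$.

Since $u(\psi)=0$, we have $\|K\psi\|_{L^1}\le(1-\min k)\|\psi\|_{L^1}$. Hence $\|\psi\|_{L^1}\le C\theta$, and (2) gives
$$\mathbb E|h_Q(x,y)-\langle Q_x,Q_y\rangle|\le C\,\bar Q(|\psi|)\le C\theta.$$

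**Step 3: Linearization.** Since $h_P(x,y)=\langle p_x,p_y\rangle$, Step 2 and Proposition 4.1 give
$$\mathbb E|\langle\Delta_x,Q_y\rangle+\langle p_x,\Delta_y\rangle|\le C\theta.$$
Replace $Q_y$ by $\delta_w$ and $p_x$ by $\delta_z$. By independence, $\rho\le\eta$ and (3), this costs at most $C\eta\,\mathbb E\|\Delta_x\|$. Thus
$$\mathbb E|K\Delta_x(w)+K\Delta_y(z)|\le C\theta.\tag{5}$$

**Step 4: The encoder has little distant mass.** Let $\phi(t)=(2-2t)^{n/2}$, so that $\phi(z^\top v)=|v-z|^n$. Dividing its harmonic coefficients by $a_\ell$ gives a polynomial $\tilde\phi$ with
$$\int k(v,w)\,\tilde\phi(z^\top w)\,du(w)=\phi(z^\top v).$$
By the symmetry between $(z,x)$ and $(w,y)$,
$$\mathbb E\,\Delta_x(|\cdot-z|^n)=\tfrac12\,\mathbb E\Big[\tilde\phi(z^\top w)\big(K\Delta_x(w)+K\Delta_y(z)\big)\Big],$$
which is $O(\theta)$ by (5). The function $|\cdot-z|^n$ is flat at $z$, so (4) now gives $\mathbb E\,Q_x(|\cdot-z|^n)\le C\theta$.

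Every $f$ that is flat at $z$ satisfies $|f(v)|\le C\|f\|_{\mathcal H}|v-z|^n$. Since $Q_x$ is nonnegative, this and (4) yield
$$\mathbb E\,\sup\{|\Delta_x(f)|:\ f\text{ flat at }z,\ \|f\|_{\mathcal H}\le1\}\le C\theta.\tag{6}$$

**Step 5: The error is an invisible direction.** Let $J_z\subset\mathcal H^*$ be the finite-dimensional span of the derivatives at $z$ of orders $0,\dots,n-1$. Its annihilator consists of the functions flat at $z$. So the supremum in (6) is the distance from $\Delta_x$ to $J_z$, and the orthogonal projection $\Gamma_{z,x}$ of $\Delta_x$ onto $J_z$ satisfies $\mathbb E\|\Delta_x-\Gamma_{z,x}\|\le C\theta$.

The map $\Gamma\mapsto K\Gamma/k(z,\cdot)$ is an isomorphism from $J_z$ onto a space $V_z$ of polynomials of degree less than $n$. It is rotation-equivariant and smooth in $z$. In particular, it and its inverse are bounded uniformly in $z$.

By (5), Lemma A.2 applies to $F_{z,x}=K\Gamma_{z,x}/k(z,\cdot)$. The resulting $G$ corresponds to a smooth section of $(J_z)$, that is, to a differential operator $A$ of order less than $n$ with $A_zk=kG$. It satisfies
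$$\mathbb E\|\Delta_x-\delta_zA\|\le C\theta.\tag{7}$$
Since $G$ is antisymmetric, Proposition 4.3 gives $A\in\mathfrak g_n$. By (7), $|A|\le C\eta^j$.

**Step 6: Correction.** We have
$$Q_x-P_xUe^A=(\Delta_x-\delta_zA)-(p_x-\delta_z)A-p_x(e^A-I-A).$$
By (7), (3) and Taylor's formula, the expected norms of the three terms are at most $C\theta$, $C\eta|A|$ and $C|A|^2$. Each is $O(\eta^{j+1})$. This completes the induction, with $r_{j+1}=n$. ∎

### A.6 Proof of Theorem 4.5

Since $\omega_{N+1}\le2\omega_N$, we may assume $N\ge3$. Put $\sigma=(\omega_N+\varepsilon)^{1/N}$. The left side of the claim is uniformly bounded, so it suffices to treat small $\sigma$. By Proposition 4.2, $\rho$ is then as small as we wish, uniformly over processes and encoders.

Proposition 4.4 with $\eta=\max(\rho,\sigma)$ gives $U$ with $\mathbb E\|Q_x-P_xU\|\le C\eta^N$. On $\mathcal Y_1$, the operator $U$ acts as some $R_1\in O(D)$. Testing against linear functions gives
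$$\mathbb E|m(Q_x)-R_1m(P_x)|\le C\,\mathbb E\|Q_x-P_xU\|.\tag{8}$$
Therefore
$$\rho^2\le2-2\,\mathbb E\,m(Q_x)^\top R_1z\le\omega_2+C\eta^N\le\sigma^2+C\eta^3.$$
If $\rho>\sigma$, the last term is at most $\rho^2/2$, because $\rho$ is small. In either case $\eta\le\sqrt2\,\sigma$, which proves the theorem. ∎

### A.7 Proofs of Corollaries 5.1 and 5.2

**Corollary 5.1.** We may take $N$ even. Let $U$ be as in Theorem 4.5 and $\Delta_x=Q_x-P_xU$. The bound for means is (8). For a polynomial $\phi$, invariance and boundedness give
$$|S_\phi(Q_x,Q_y)-S_\phi(P_x,P_y)|\le C(\|\Delta_x\|+\|\Delta_y\|).\tag{9}$$

For a smooth $\phi$, expand at $t_0=z^\top w$ to degree $N-1$. The remainder is bounded by $C\chi$, where $\chi(t)=(t-t_0)^N$. Apply (9) to the Taylor polynomial and to $\chi$, with constants uniform in $t_0$, and use $\mathbb E\,S_\chi(P_x,P_y)\le C\omega_N$. The same argument applies when $(w,y)=(z,x)$. ∎

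**Corollary 5.2.** Here $b=1$, so $\langle Q_x,Q_y\rangle=\langle P_x,P_y\rangle$ almost everywhere. Write $\mathbb E_0$ for the expectation conditioned on $\mathcal X_0$. Averaging over $\mathcal X_0^2$ gives $\|\mathbb E_0Q_x\|=\|u\|=1$. Since $\|q-u\|^2=\|q\|^2-1$ for distributions $q$, we get $\mathbb E_0Q_x=u$.

Hence $Q$ has zero excess loss for the conditioned process. Theorem 4.5 gives $U$ such that $\Delta_x=Q_x-P_xU$ satisfies $\mathbb E_0\|\Delta_x\|\le C\omega_N^0$.

For almost every $y$, the function $g=UK\Delta_y$ satisfies $\|g\|_{\mathcal H}\le C$, and $P_x(g)=-\langle\Delta_x,Q_y\rangle$ for almost every $x$. Thus
$$\|g\|_{L^1}\le C\omega_N^0+\omega_1^0\,{\rm Lip}(g).$$
Up to a factor polynomial in $\ell$, the $C^1$ norm of the component $g_\ell$ is at most
$$\min(\|g\|_{L^1},\sqrt{a_\ell})\le\|g\|_{L^1}^{1-1/N}a_\ell^{1/(2N)}.$$
Summing over $\ell$ gives ${\rm Lip}(g)\le C\|g\|_{L^1}^{1-1/N}$. Young's inequality and $(\omega_1^0)^N\le\omega_N^0$ now give $\|g\|_{L^1}\le C\omega_N^0$.

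Finally, $\Delta_y(Y)=a_\ell^{-1}\,u(g\cdot UY)$ for $Y\in\mathcal Y_\ell$, and $\|UY\|_\infty\le C_\ell\|Y\|_{L^2}$. ∎

### A.8 Proofs of Theorem 5.3 and Corollary 5.4

**Theorem 5.3.** We may assume $R=I$ and $\sigma\le1$. Corollary 5.1 with $y=x$ and $\phi(t)=(2-2t)^{N/2}$ bounds the expected $N$-th central moment of $Q_x$ by $C\sigma^N$. Moreover, $\mathbb E|m(Q_x)-m(P_x)|^N\le C\sigma^N$, because means are bounded, and $\mathbb E|m(P_x)-z|^N\le\omega_N$. Therefore
$$r:=\big((P_x+Q_x)(|\cdot-z|^N)\big)^{1/N}\quad\text{satisfies}\quad\mathbb E\,r^N\le C\sigma^N.\tag{10}$$

Define $r'$ in the same way from $(w,y)$. Let $(q,q')$ be $(P_x,P_y)$ or $(Q_x,Q_y)$, and draw $v\sim q$ and $v'\sim q'$ independently. Then
$$v^\top v'=z^\top w+w^\top(v-z)+z^\top(v'-w)+(v-z)^\top(v'-w).$$
The last three terms have $L^n$ norms at most $r$, $r'$ and $rr'$. Joint cumulants are multilinear and are sums of products of mixed moments. Hölder's inequality and independence thus give
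$$c_n(v^\top v')=c_n(q)[w]+c_n(q')[z]+O\big((r+r')^{n+1}\big).$$
Since $z^\top(v-z)=-|v-z|^2/2$ and $N\ge n+1$, the same reasoning gives $c_n(q)[w]=c_n(q)[\pi_zw]+O(r^{n+1})$.

The cumulant $c_n(v^\top v')$ is a polynomial in bounded similarity moments. By Corollary 5.1, its values under $P$ and $Q$ differ by $O(\sigma^N)$ in expectation. Hence $F_{z,x}(w)=(c_n(Q_x)-c_n(P_x))[\pi_zw]$ satisfies
$$\mathbb E|F_{z,x}(w)+F_{w,y}(z)|\le C\sigma^{n+1}.$$
Apply Lemma A.2, taking for $V_z$ the homogeneous polynomials of degree $n$ in $\pi_zw$. By Lemma A.1, the resulting $G$ is zero for even $n$ and a Killing tensor for odd $n$. ∎

**Corollary 5.4.** By (10), every absolute moment of $\tilde P_x$ and $\tilde Q_x$ has bounded expectation. By Corollary 5.1 and Theorem 5.3, their means and each of their even cumulants differ by $O(\sigma)$ in expectation.

Suppose that $W_2(\tilde P_x,\tilde Q_x)>\alpha$ with probability greater than $\alpha>0$ along a subsequence. Apply Markov's inequality to the countably many bounds above, with failure probabilities summing to $\alpha/2$. We can then select one input for each small $\sigma$ such that:

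- the distance $W_2(\tilde P_x,\tilde Q_x)$ exceeds $\alpha$;
- each moment stays bounded;
- each difference of means or even cumulants tends to zero;
- $\tilde P_x$ approaches the set of Gaussians.

Along a further subsequence, $\tilde P_x\to p$ and $\tilde Q_x\to q$, in $W_2$ and in all moments. Here $p$ is Gaussian, and $q$ has the same mean and even cumulants.

For independent $X,X'\sim q$, every projection of $X-X'$ has Gaussian moments and is therefore Gaussian. Cramér's (1936) theorem states that independent real variables with a Gaussian sum are themselves Gaussian, possibly degenerate. So $q$ is Gaussian and equals $p$, a contradiction. ∎

### A.9 Proofs of Propositions 5.5 and 5.6

**Proposition 5.5.** Averaged over $x$, the vector $v$ is uniform and independent of $\xi$. Both families therefore have a uniform latent marginal and define generative processes by Bayes' rule.

The cosine similarity of two inputs is $v^\top e^{\pm\sigma(\xi'-\xi)\Omega}v'$. Its law does not depend on the sign, because $\xi'-\xi$ is symmetric. So the input marginals and the positive-pair densities agree, at every temperature.

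In $L^n$, we have $v-x=O(\sigma)$ and $e^{\pm\sigma\xi\Omega}v=v\pm\sigma\xi\Omega x+O(\sigma^2)$. Additivity of cumulants gives the formula with $R=I$. Both means are $x+O(\sigma)$, so $R=I+O(\sigma)$. This changes the cumulant only by $O(\sigma^{n+1})$. ∎

**Proposition 5.6.** Take the unit-norm harmonics $Y_1\propto z_1$ and $Y_2\propto z_1z_2$. Then $\beta_i(q)=\sqrt{a_i(\tau)}\,q(Y_i)$, for $i=1,2$, are orthonormal coordinates on $\mathcal H^*$.

Define $Q_x$ by adding to the density of $P_x$ the combination of $Y_1$ and $Y_2$ that rotates $(\beta_1,\beta_2)$ by a fixed angle $\vartheta$. The addition has integral zero and size $O(\vartheta)$, while the vMF density with respect to $u$ is at least $e^{-2\kappa}$. So $Q_x$ has a positive probability density if $\vartheta=c'e^{-2\kappa}$ with $c'$ small.

We have $P_x(Y_i)=a_i(\kappa)Y_i(x)$, which has mean zero over $x$. Hence $\bar Q=u$. All inner products are preserved, so $h_Q=h_P$ and $Q$ is a minimizer.

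Finally, $|m(Q_x)|^2-|m(P_x)|^2$ is a fixed nonzero multiple of $2\vartheta\,\beta_1(P_x)\beta_2(P_x)+O(\vartheta^2)$. The numbers $a_i(\kappa)$ are bounded away from zero for $\kappa\ge1$, and so is $\mathbb E|\beta_1(P_x)\beta_2(P_x)|$. Decreasing $c'$ if necessary gives the claim. ∎
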